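# ProxiCBO with Polynomially Many Particles: Optimal Global Guarantees for ℓ₁-Regularized Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxiCBO combines consensus-based optimization (CBO) with proximal gradient steps. Its known convergence guarantee requires a number of particles that is doubly exponential in the dimension $d$. We analyze the discrete algorithm, with the best particle as consensus point and weak gradient noise, for a smooth non-convex loss plus an $\ell_1$ penalty. With no assumption on the local minima, $(d/\varepsilon)^{O(s)}$ particles reach the global minimum within $\varepsilon$ in $O(\log(d/\varepsilon))$ iterations. Here $s$ is a sparsity level set by the size of the loss relative to the penalty. For fixed $s$ and every $k$, $d^{k+o(1)}$ particles do as well as a local search over all changes of $k$ coordinates. Among all first-order methods, the first exponent is optimal up to a constant and the second is exactly optimal. On problems where ProxiCBO needs $d^{1+o(1)}$ particles, independent proximal gradient runs can need an arbitrarily high power of $d$. We apply the results to sparse recovery from one-bit periodic measurements.

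## 1. Introduction

This paper determines how many particles a consensus-based method needs for the composite problem

$$\min_{v\in\mathbb R^d}\ \{\mathcal E(v):=f(v)+\lambda\|v\|_1\},\tag{1}$$

where the loss $f$ is smooth and may create many spurious local minima. Such problems appear when a sparse signal is estimated from nonlinear measurements.

Zhang, Ma, Kitichotkul, Rapp and Boufounos [1] introduced ProxiCBO, which alternates a noisy consensus step with a proximal gradient (PG) step. In their sparse recovery experiment, it does better with 1,000 particles than CBO or independent PG runs do with 10,000. Their convergence theorem does not account for this efficiency. It concerns a continuous-time model, treats the proximal force as a perturbation when $f$ is non-convex, and requires doubly exponentially many particles in $d$.

We show that polynomially many particles suffice for (1), and we identify the exponent.

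### 1.1. Contributions

- We prove a non-asymptotic global guarantee with $(d/\varepsilon)^{O(s)}$ particles (Theorem 3.1). It assumes no separability, convexity or uniqueness of the minimizer.
- We show that each further factor of $d$ in the number of particles lets the swarm search over one more coordinate at a time (Theorem 3.2). This exponent does not depend on the drift and noise parameters.
- We prove matching lower bounds for all first-order methods, and separations from independent PG runs and from standard CBO (Theorem 3.3).

The results concern the $\ell_1$ penalty, inverse temperature $\alpha=\infty$, and weak gradient noise. They do not cover total variation or box constraints. Remark 2 discusses finite $\alpha$.

### 1.2. Related Work

CBO was introduced in [2] and its anisotropic noise in [3]. Gradient drift [4] and mirror maps [5] have both been tested on sparse recovery. Byeon, Ha and Won [6] studied CBO with the best particle as consensus point, under essentially the contraction condition used here. Their success probability has the form $1-(1-P_\varepsilon)^N$, with $P_\varepsilon$ depending on the dimension.

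The global convergence results [1, 7, 8] pass through a mean-field limit, and for general objectives their particle numbers grow at least exponentially in $d$. The closest results on dimension dependence are two recent ones. Bonandin, Riedl and Veneruso [9] treat additively separable objectives, with complexity exponential only in the block size. Fiedler and Roith [10] first estimate a linear change of variables that makes the objective separable. Both rely on structure in the loss, whereas we rely on the regularizer.

For non-convex sparse estimation, restricted strong convexity makes all stationary points statistically accurate [11]. Without it, one can enumerate sparse vectors, or seek coordinate-wise minima as in [12, 13], whose notions we adapt. We show that ProxiCBO matches the cost of these searches although it contains no enumeration.

### 1.3. Organization

Section 2 describes the algorithm. Section 3 states the results and derives the upper bounds from two propositions. Section 4 treats one-bit quantization. The remaining proofs are in the appendix.

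### 1.4. Notations

We write $\odot$ for the entrywise product, $\|v\|_0$ for the number of nonzero entries of $v$, and $v_S$ for its restriction to an index set $S$. The indicator vector of $S$ is $\mathbf 1_S$, and $x_+=\max\{x,0\}$. The minimum of $\mathcal E$ is $\underline{\mathcal E}$, and $v^*$ is any global minimizer. We set $\partial\mathcal E=\nabla f+\lambda\,\partial\|\cdot\|_1$.

## 2. Methodology

### 2.1. The Algorithm

Let $P(v)=\operatorname{prox}_{\mu\lambda\|\cdot\|_1}(v-\mu\nabla f(v))$. In terms of the parameters of [1, Algorithm 1], put

$$a=1-\lambda_1\Delta t,\qquad b=\sigma_1\sqrt{\Delta t},\qquad c=\sigma_2\sqrt{\Delta t}/\mu .$$

The particles $V_t^1,\dots,V_t^N$ evolve by

$$Y_t^i=m_t+W_t^i\odot(V_t^i-m_t)+\zeta_t^i\odot\big(V_t^i-P(V_t^i)\big),\qquad V_{t+1}^i=P(Y_t^i).\tag{2}$$

The entries of $W_t^i$ are copies of $W\sim\mathcal N(a,b^2)$, those of $\zeta_t^i$ are $\mathcal N(0,c^2)$, and all are independent. The consensus point $m_t$ is the particle with the smallest objective value, with ties broken by index. The output $\widehat v$ is the best location seen in $T$ iterations.

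The initial particles have i.i.d. entries, either $\mathcal N(0,\sigma_0^2)$ or uniform on $[-\sigma_0,\sigma_0]$.

### 2.2. The Mechanism

The following picture guides the proofs. The proximal step quickly makes the best particle sparse. Meanwhile, each entry of $V_t^i-m_t$ is repeatedly multiplied by a copy of $W$, and thresholding erases entries that become small. An entry survives $t$ steps with probability about $\rho^t$, for some $\rho<1$.

When $d\rho^t\approx1$, a particle differs appreciably from $m_t$ in only a few entries. A prescribed set of $k$ entries then survives with probability about $\rho^{kt}\approx d^{-k}$, whatever $\rho$ is. The main difficulty is that $m_t$ moves adaptively and $\nabla f$ couples all coordinates.

## 3. Theoretical Analysis

### 3.1. Constants

Suppose that $b>0$ and $\mathbb E\log|W|<0$. The convex function $\theta\mapsto\mathbb E|W|^\theta$ equals one at zero, has negative slope there, and tends to infinity. Let $\theta>0$ be its minimizer and put

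$$\rho:=\mathbb E|W|^\theta\in(0,1).$$

Then $\mathbb E[|W|^\theta\log|W|]=0$. The letter $C$ denotes constants that may change from line to line and never depend on $d$ or $f$.

### 3.2. Main Results

**Assumption 1.** The loss $f$ is nonnegative, $\nabla f$ is $L_f$-Lipschitz, and $\mu L_f\le1$. For some $s\ge1$,
$$\sup_v\|\nabla f(v)\|_2^2\le s\lambda^2,\qquad f(0)\le s\mu\lambda^2 .$$

**Assumption 2.** We have $b>0$, $\mathbb E\log|W|<0$ and $0\le c\le\sqrt\varepsilon/\log^2N$, where $\varepsilon\in(0,1/2)$ is the tolerance.

The condition $\mathbb E\log|W|<0$ holds whenever $a^2+b^2<1$. For $\lambda_1\Delta t\le1$ and $\lambda_2\Delta t=\mu$, this follows from the parameter condition of [1, Theorem 3.1].

From now on, except in the remarks and in Section 4, **lengths are measured in units of $\mu\lambda$ and objective values in units of $\mu\lambda^2$.** This preserves (2) and reduces us to $\mu=\lambda=1$.

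**Theorem 3.1 (global convergence).** *Let Assumptions 1 and 2 hold, with $d\ge2$ and $s\le d$. Draw the initial particles uniformly from $[-\frac12,\frac12]^d$. There is $C=C(a,b)$ such that, if*
$$N\ge(d/\varepsilon)^{Cs}\qquad\text{and}\qquad T\ge C\log(d/\varepsilon),$$
*then $\mathcal E(\widehat v)\le\underline{\mathcal E}+\varepsilon$ with probability at least $1-\varepsilon$.*

Far fewer particles may suffice when spurious minima can be left by changing a few coordinates. Call $x$ **$(k,\varepsilon)$-stable** if

$$\operatorname{dist}(0,\partial\mathcal E(x))\le\varepsilon\qquad\text{and}\qquad\mathcal E(x)\le\mathcal E(z)+\varepsilon\ \text{ whenever }\|z-x\|_0\le k .$$

The changes in the $k$ coordinates may be arbitrarily large. Subgradients of $\|\cdot\|_1$ equal $\pm1$ on the support, so

$$\|x\|_0\le(\sqrt s+\varepsilon)^2\ \text{ for stable }x,\qquad\|v^*\|_0\le s.\tag{3}$$

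**Theorem 3.2 (sharp exponent).** *Fix $s,a,b,\sigma_0,\varepsilon$, an integer $k\ge1$ and a real $\beta>k$. Let Assumptions 1 and 2 hold, with*
$$N=\lceil d^\beta\rceil,\qquad T\ge2\log d/\log(1/\rho).$$
*Use Gaussian or uniform initial particles. Suppose that either $\lambda_1\Delta t=1$, or $\sigma_0$ is below a positive constant $\sigma_*(a,b)$.*

*Then the following holds with probability tending to one as $d\to\infty$, uniformly in $f$. For some $t<T$, the point $x=P(m_t)$ is $(k,\varepsilon)$-stable, $\|x\|_1\le\log d$, and $\mathcal E(\widehat v)\le\mathcal E(x)+\varepsilon$.*

Thus $d^{k+o(1)}$ particles solve every problem whose $(k,\varepsilon)$-stable points are nearly optimal. By (3), every problem has this property for $k=2\lfloor s\rfloor$ and small $\varepsilon$.

For the lower bounds, a *first-order method with $Q$ queries* is a randomized algorithm that evaluates $(f,\nabla f)$ at $Q$ adaptively chosen points and returns a point. It *succeeds* if that point has value at most $\underline{\mathcal E}+1$. ProxiCBO makes $O(NT)$ queries.

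**Theorem 3.3 (optimality and separations).**

*(i) Let $128\le s\le d$. For every first-order method there is a loss satisfying Assumption 1 on which it succeeds with probability at most $(Q+1)(s/d)^{s/512}$.*

*(ii) For all integers $k,R\ge1$ there are $s=s(k,R)$ and, for each $d\ge2Rk$, a finite family of losses satisfying Assumption 1, with the following properties. Draw $f$ uniformly from the family.*

- *(a) ProxiCBO, run as in Theorem 3.2 with any $\beta>k$ and small $\varepsilon$, succeeds with probability tending to one.*
- *(b) Every first-order method succeeds with probability at most $(Q+1)/\binom dk$.*
- *(c) The best of $N$ independent PG runs succeeds with probability at most $N/\binom d{Rk}$. This holds for any step size in $(0,1]$, any number of iterations, and any initial law not depending on $f$. For the uniform law on $[-\sigma_0,\sigma_0]^d$ with fixed $\sigma_0$, the probability is at most $Ne^{-\Omega(d)}$.*

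*(iii) Consider standard anisotropic CBO, that is, (2) with $P$ replaced by the identity, from Gaussian initial particles. Let $N\ge2$ and $(T+1)\log N\le d/100$. For every $f\ge0$, we have $\mathcal E(\widehat v)\ge\sigma_0\sqrt d/4$ with probability at least $1-e^{-d/100}$.*

By (i), the exponent in Theorem 3.1 is optimal up to a constant factor for fixed $\varepsilon$ and $128\le s\le d^{0.99}$. By (ii)(b), the threshold $\beta=k$ in Theorem 3.2 is exact.

The other two statements show what each ingredient contributes. Interaction lowers the cost of $R$ successive discoveries from $d^{Rk}$ to $d^{k+o(1)}$. Without the proximal step, $O(\log d)$ iterations require $e^{\Omega(d/\log d)}$ particles.

**Remark 1 (unbounded gradients).** Any nonnegative smooth loss can be brought under Assumption 1. Suppose $f(0)>0$, since otherwise zero is optimal. Let $\psi(0)=0$ and $\psi'(u)=\min\{1,(2-u/f(0))_+\}$. Replacing $f$ by $\psi\circ f$ preserves the global minimizers, because points with $f>f(0)$ are optimal for neither problem.

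Since $\|\nabla f\|_2^2\le2L_ff$, the new gradient is $5L_f$-Lipschitz and has squared norm at most $4L_ff(0)$. One may therefore take $\mu=1/(5L_f)$ and $s=\max\{1,5L_ff(0)/\lambda^2\}$.

**Remark 2 (finite $\alpha$).** Fix the instance, $N$, $T$ and the random inputs. Suppose two distinct locations never share the best value. By induction on $t$, the iterates with weights $e^{-\alpha\mathcal E}$ then converge to those of (2) as $\alpha\to\infty$. When such ties have probability zero, our bounds on $\mathcal E(\widehat v)$ hold, with $\varepsilon$ doubled, for all sufficiently large finite $\alpha$. We do not bound how large $\alpha$ must be.

### 3.3. Control of the Consensus Point

Truncate the entries of $\zeta_t^i$ to $[-\eta,\eta]$, where $\eta=\sqrt\varepsilon/\log N$. This changes nothing unless an underlying standard Gaussian exceeds $\log N$ in absolute value. Our proofs involve at most $N^3$ of these, so for large $N$ this has probability at most $1/N$. We work with the truncated system and may assume $\eta\le1/10$.

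Write
$$E_t=\mathcal E(m_t),\qquad r_t=\|m_t-P(m_t)\|_2 .$$

**Lemma 3.4.** *For all $v,z\in\mathbb R^d$ and all $j,t$:*

*(a) $\mathcal E(P(v))\le\mathcal E(z)+\|v-z\|_2^2-\frac12\|z-P(v)\|_2^2$;*

*(b) $\operatorname{dist}(0,\partial\mathcal E(P(v)))\le2\|v-P(v)\|_2$;*

*(c) $|v_j-P(v)_j|\le\min\{1,|v_j|\}+|\partial_jf(v)|$;*

*(d) $\|P(v)\|_0\le2\|v\|_1+4s$;*

*(e) $E_{t+1}\le E_t-r_t^2/4$.*

The proof is in Appendix A.

Given integers $1\le k\le d$ and $t_0\ge1$, and $H\ge\max\{2,s,k\}$, call a run **tame** if:

1. $\|V_0^i\|_\infty\le H$ for all $i$;
2. $\|(m_t)_S\|_1\le H$ for all $t<t_0$ and all $|S|=k$;
3. $E_{t_0}\le H$.

By Lemma 3.4(e), a tame run has $\|m_t\|_1\le E_t\le H$ for all $t\ge t_0$.

**Proposition 3.5.** *(i) In the setting of Theorem 3.1, $E_1\le3s$.*

*(ii) In the setting of Theorem 3.2, there are deterministic $t_0,H=O(\sqrt{\log d})$ for which the run is tame with probability $1-o(1)$.*

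The proof is in Appendix C.

### 3.4. Sparse Search by the Swarm

The next proposition is the core of the analysis. It says that one iteration competes with every change of $k$ coordinates.

**Proposition 3.6.** *Fix $\bar\rho\in(\rho,1)$. There is $C_*=C_*(a,b,\sigma_0,\bar\rho)$ with the following property. Let $\delta\in(0,1)$ and $\eta\le\sqrt{\delta/H}/C_*$, and let $t\ge1$ satisfy*

$$\bar\rho^{\,t-t_0}\,d\,(Ht)^{C_*}\le1,\qquad\log N\ge kt\log\frac1\rho+C_*k\sqrt t+C_*H\log\frac{Ht}\delta.\tag{4}$$

*Outside an event of probability at most $e^{-(Ht/\delta)^2}$, a tame run satisfies*

$$E_{t+1}\le\min_{\|z-P(m_t)\|_0\le k}\mathcal E(z)+C_*r_t^2+\delta.\tag{5}$$

The proof is in Appendix B. It uses a product supermartingale in place of a mean-field approximation.

### 3.5. Proof of the Main Results

*Proof of Theorem 3.1.* Take $t_0=1$, $H=12s$, $k=\min\{d,\lceil11s\rceil\}$, $\delta=\varepsilon/2$ and $\bar\rho=(1+\rho)/2$. By Proposition 3.5(i), every run is tame. For $t\ge1$, Lemma 3.4(d) and (3) give $\|v^*-P(m_t)\|_0\le k$.

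Let $t_1=\lceil C_1\log(d/\varepsilon)\rceil$. Choose $C_1$ large, and then the constant of the theorem large. The hypotheses of Proposition 3.6 then hold for every $t\in[t_1,2t_1]$. The failure probabilities, including that of the truncation, sum to at most $\varepsilon$.

Outside these events, (5) and Lemma 3.4(e) give
$$E_{t+1}-\underline{\mathcal E}\le4C_*(E_t-E_{t+1})+\delta .$$
Equivalently,
$$E_{t+1}-\underline{\mathcal E}-\delta\le\frac{4C_*}{1+4C_*}\,(E_t-\underline{\mathcal E}-\delta).$$
Since $E_{t_1}\le3d$, we obtain $E_{2t_1}\le\underline{\mathcal E}+\varepsilon$ for large $C_1$. ∎

*Proof of Theorem 3.2.* Put $\ell=\log d$ and $\delta=1/\ell$, and take $t_0,H$ from Proposition 3.5(ii). Choose $\tau$, and then $\bar\rho$ close to $\rho$, so that
$$1<\tau\log(1/\bar\rho)<\tau\log(1/\rho)<\min\{2,\beta/k\}.$$

For large $d$, the hypotheses of Proposition 3.6 hold for all integers $t\in[\tau\ell,\tau\ell+\ell^{3/4}]$. With probability $1-o(1)$, the run is tame and (5) holds at all these times.

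The total decrease of $E_t$ over this interval is at most $H=O(\sqrt\ell)$. Hence one of these times has $E_t-E_{t+1}=O(\ell^{-1/4})$, and so $r_t=o(1)$. For $x=P(m_t)$, Lemma 3.4(b) gives $\operatorname{dist}(0,\partial\mathcal E(x))=o(1)$. Lemma 3.4(a) and (5) give
$$\mathcal E(x)\le E_t=E_{t+1}+o(1)\le\min_{\|z-x\|_0\le k}\mathcal E(z)+o(1).$$

Thus $x$ is stable and $\|x\|_1\le H\le\log d$. Taking $z=x$ in (5) gives $E_{t+1}\le\mathcal E(x)+o(1)$. ∎

Theorem 3.3 is proved in Appendix D.

## 4. Example: One-Bit Signal Quantization

We return to the original units and consider the measurement model of [14], as used in [1]:
$$y=\operatorname{sign}\big(\sin(\omega(Ax_0+u))\big),\qquad f(x)=\frac1{2n}\big\|y-\sin(\omega(Ax+u))\big\|_2^2 .$$
Here $A\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries, and $\omega u$ is independent of $A$ and uniform on $[-\pi/2,\pi/2]^n$. Write $\omega=\gamma\sqrt d$. The experiment in [1] has $\gamma\approx1$, $\lambda=1/4$ and $n=4d$.

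**Corollary 4.1.** *Fix $\gamma,\lambda>0$ and $k\ge1$. Let $n\ge d$, $\|x_0\|_0\le k$ and $\mu=1/(18\gamma^2)$. Run ProxiCBO as in Theorem 3.2 with any $\beta>k$, for instance with $\lambda_1\Delta t=1$ and standard normal initial particles. Then $\mathcal E(\widehat v)\le\underline{\mathcal E}+2\varepsilon\mu\lambda^2$ with probability tending to one.*

No warm start or bound on the amplitudes of $x_0$ is needed.

*Proof.* With probability $1-o(1)$, the operator norm of $A$ is at most $3\sqrt{n/d}$. The first two derivatives of $\frac12(\pm1-\sin(\cdot))^2$ are bounded by $2$. Hence $0\le f\le2$, $\|\nabla f\|_2\le6\gamma$ and $L_f\le18\gamma^2$. Assumption 1 holds with $s=\max\{1,36\gamma^2/\lambda^2\}$.

Each summand of $f$ is $\pi$-periodic in its dither phase. Averaging over $u$ and then over $A$ gives
$$\bar f(x):=\mathbb Ef(x)=\tfrac34-\tfrac2\pi e^{-\gamma^2\|x-x_0\|_2^2/2}.$$

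Let $K=\{x:\|x\|_0\le(\sqrt s+1)^2,\ \|x\|_1\le d\}$. For fixed $x$ and $j$, $\partial_jf(x)$ is an average of $n$ independent variables with bounded sub-Gaussian norm. The set $K$ has a net of polynomial size at any fixed radius. Concentration, a union bound and the Lipschitz bounds therefore give
$$\sup_{x\in K}\|\nabla f(x)-\nabla\bar f(x)\|_\infty\le\lambda/2$$
with probability $1-o(1)$.

Suppose $x\in K$ has $x_j\ne0$ and $x_{0,j}=0$. Then $\partial_j\bar f(x)$ has the sign of $x_j$, so $\operatorname{dist}(0,\partial\mathcal E(x))\ge\lambda/2>\varepsilon\lambda$.

For large $d$, both $v^*$ and the stable point of Theorem 3.2 lie in $K$. Both are therefore supported on the support of $x_0$, and they differ in at most $k$ coordinates. Stability gives the claim. ∎

## Appendix A. Technical Lemmas

*Proof of Lemma 3.4.* Part (a) is the usual proximal gradient inequality; compare [15]. The function
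$$z\mapsto f(v)+\langle\nabla f(v),z-v\rangle+\tfrac12\|z-v\|_2^2+\|z\|_1$$
is $1$-strongly convex, is minimized at $P(v)$, and lies between $\mathcal E(z)$ and $\mathcal E(z)+\|z-v\|_2^2$. This gives (a). Its optimality condition gives
$$v-P(v)-\nabla f(v)+\nabla f(P(v))\in\partial\mathcal E(P(v)),$$
which proves (b).

The number $P(v)_j$ lies between $0$ and $v_j-\partial_jf(v)$, within distance one of the latter. This proves (c). It vanishes unless $|v_j|>1/2$ or $|\partial_jf(v)|>1/2$, which proves (d).

The best particle has $\|Y-m_t\|_2\le\eta r_t$. Since $P$ is $2$-Lipschitz, $\|m_t-P(Y)\|_2\ge(1-2\eta)r_t$. Part (a) with $v=Y$ and $z=m_t$ now gives (e). ∎

The next estimate combines exponential tilting with the classical cyclic shift argument [16].

**Lemma A.1.** *Let $W_1,W_2,\dots$ be independent copies of $W$, and let $\Pi_l=|W_1\cdots W_l|$. For every $n\ge0$,*
$$\mathbb P\big(\Pi_l\ge1\text{ for all }l\le n,\ \ \Pi_n\le e^{\sqrt n}\big)\ge\rho^ne^{-C\sqrt n}.$$

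*Proof.* Assume $n\ge1$. Let $\mathbb Q$ reweight each $W_l$ by the density $|W_l|^\theta/\rho$. Under $\mathbb Q$, $\log\Pi_l$ is a centered random walk whose steps have finite variance and full support. By the central limit theorem, $\mathbb Q(0\le\log\Pi_n\le\sqrt n)\ge1/C$ for all $n\ge1$.

A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative: start just after a minimal partial sum. The event in the lemma therefore has $\mathbb Q$-probability at least $1/(Cn)$. On this event, $d\mathbb P/d\mathbb Q=\rho^n\Pi_n^{-\theta}\ge\rho^ne^{-\theta\sqrt n}$. ∎

## Appendix B. Proof of Proposition 3.6

Here $C$ depends only on $a,b,\sigma_0,\bar\rho$, and $C_*$ is chosen last. Let $\mathcal F_l$ be generated by the initial particles and the noise before time $l$. Let $\Omega_l\in\mathcal F_l$ be the event that the tameness conditions concerning times up to $l$ hold. These events decrease with $l$. On $\Omega_l$, we have $\|(m_{l'})_S\|_1\le H$ for all $l'\le l$ and $|S|=k$, and in particular $\|m_{l'}\|_\infty\le H$.

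Write $D_l^i=V_l^i-m_l$ and $\kappa_l=2^l\min\{1,\sigma_0/2\}$. Let $n$ be the first index with $\kappa_n\ge20Ht$, so that $n\le C\log(Ht)$. The first inequality in (4) gives $t\ge\max\{n,t_0\}$ and $\log d\le Ct$.

Fix $S$ with $|S|=k$. We use Chernoff's bound in the following form: a sum of independent indicators with mean at least $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. The resulting failure probabilities are added in Step 5.

**Step 1: many particles move far from the consensus point on $S$.** Put
$$M(v)=\sum_{j\notin S}(|v_j|+H)^\theta,\qquad C_1=2\cdot5^\theta\,\mathbb E(1+|W|)^\theta.$$
Set $I_{-1}=\{1,\dots,N\}$ and $m_{-1}=0$. For $0\le l\le n$ and $\varsigma\in\{\pm1\}^S$, let $I_l(\varsigma)$ consist of the $i\in I_{l-1}$ with

$$\varsigma_j(V^i_{l,j}-m_{l-1,j})\in[\kappa_l,2\kappa_l]\ \ (j\in S),\qquad M(V_l^i)\le C_1^l\,d\,(2H)^\theta.\tag{6}$$

Let $I_l=I_l(\varsigma)$, where $\varsigma_j$ is the sign of $m_{l-1,j}-m_{l,j}$, taken as $+1$ at zero. With this choice, the motion of the consensus point can only increase $|D^i_{l,j}|$. On $\Omega_l$, every $i\in I_l$ therefore satisfies

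$$|D^i_{l,j}|\ge\kappa_l\ \ (j\in S),\qquad\|(D_l^i)_S\|_1\le2k\kappa_l+2H.\tag{7}$$

For $l=0$, the first condition in (6) has probability at least $e^{-Ck}$, and the second holds on $\Omega_0$. We claim that on $\Omega_l$, for $i\in I_l$ and every $\varsigma$,

$$\mathbb P\big(i\in I_{l+1}(\varsigma)\mid\mathcal F_l\big)\ge\exp\big(-C(k+2^{-l}H)\big).\tag{8}$$

Drop the index $i$. By Lemma 3.4(c),
$$|V_{l+1,j}|+H\le5(1+|W_{l,j}|)(|V_{l,j}|+H).$$
By Markov's inequality, there is an event of probability at least $1/2$, depending only on the entries of $W_l$ outside $S$, on which $M(V_{l+1})\le C_1M(V_l)$. Condition on such entries and on $\zeta_l$.

The map $Y_S\mapsto P(Y)_S$ is then $2$-Lipschitz and stays within $2\sqrt H$ of the identity. It is onto by Brouwer's theorem. The box prescribed by (6) at time $l+1$ has volume $(2\kappa_l)^k$, so its preimage has volume at least $\kappa_l^k$. On that preimage,
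$$\|(Y-m_l)_S\|_2\le4\kappa_l\sqrt k+2\sqrt H .$$

The entries of $Y_S$ are independent Gaussians with standard deviations $b|D_{l,j}|$. Their mean vector is within $2\sqrt H$ of $(m_l+aD_l)_S$. By (7), the preimage has probability at least
$$\exp\big(-C(k+H/\kappa_l^2)\big)\prod_{j\in S}\frac{\kappa_l}{|D_{l,j}|}.$$
The product is at least $\exp(-2k-2H/\kappa_l)$, again by (7). This proves (8).

Given $\mathcal F_l$, the particles move independently. Applying Chernoff's bound at each step and to each $\varsigma$ gives, on $\Omega_n$,
$$|I_n|\ge N\exp(-CH\log(Ht)).$$

**Step 2: some of them stay far until time $t$.** Let $I$ consist of those $i\in I_n$ for which, for every $j\in S$, the sequence $W^i_{n,j},\dots,W^i_{t-1,j}$ satisfies the event of Lemma A.1. These variables are independent of $\mathcal F_n$. One more Chernoff bound gives

$$|I|\ge\nu:=N\rho^{kt}\exp\big(-Ck\sqrt t-CH\log(Ht)\big).\tag{9}$$

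On $\Omega_t$, (2) and Lemma 3.4(c) give $|D_{l+1,j}-W_{l,j}D_{l,j}|\le6H$. For $i\in I$ and $j\in S$, all partial products have modulus at least one. Dividing by them and summing yields
$$\left|\frac{D_{t,j}}{W_{n,j}\cdots W_{t-1,j}}-D_{n,j}\right|\le6Ht .$$
Together with (7), this shows that on $\Omega_t$,

$$2H\le|D^i_{t,j}|\le CH^2t\,e^{\sqrt t}\qquad(i\in I,\ j\in S).\tag{10}$$

**Step 3: the other coordinates die out.** For $n\le l\le t$, let $\mathcal G_l$ be generated by $\mathcal F_l$ and all $W^i_{l',j}$ with $j\in S$ and $l'<t$. Then $I$ is $\mathcal G_n$-measurable and $\mathcal G_t=\mathcal F_t$. Given $\mathcal G_l$, the particles still move independently, and the multipliers outside $S$ keep their law.

Put $\langle x\rangle=|x|+\frac12$ for $x\ne0$, and $\langle0\rangle=0$. Define
$$\Psi_p(v)=\sum_{j\notin S}\log\big(1+\bar\rho^{\,p}\langle v_j\rangle^\theta\big).$$
For one particle at time $l$, let
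$$w_j=|1-W_{l,j}|\,|m_{l,j}|+|\partial_jf(V_l)|+|\partial_jf(Y_l)|,\qquad e_j=(w_j-\tfrac12)_+ .$$
Soft thresholding and Lemma 3.4(c) give
$$\langle V_{l+1,j}\rangle\le(|W_{l,j}|+\eta)\langle V_{l,j}\rangle+e_j .$$

Fix $\chi>1$ with $\chi\rho<\bar\rho$. For large $C_*$, the bound on $\eta$ ensures $\chi\,\mathbb E(|W|+\eta)^\theta\le\bar\rho$. For $x,e\ge0$ we have $(x+e)^\theta\le\chi x^\theta+Ce^\theta$. Subadditivity of $\log(1+\cdot)$ and Jensen's inequality now give, with $p=t-l-1$,

$$\mathbb E[\Psi_p(V_{l+1})\mid\mathcal G_l]\le\Psi_{p+1}(V_l)+\sum_{j\notin S}\mathbb E\big[\log(1+C\bar\rho^{\,p}e_j^\theta)\mid\mathcal G_l\big].\tag{11}$$

We bound the last sum on $\Omega_l$. If $l<t_0$, then $e_j\le3(1+|W_{l,j}|)H$. The sum is then at most $C\bar\rho^{\,t-t_0}dH^\theta\le1/t$, by (4).

If $l\ge t_0$, put $\vartheta=\min\{1,1/\theta\}$ and use $\log(1+x)\le x^\vartheta/\vartheta$. When $e_j>0$, the largest of the three terms of $w_j$ exceeds $1/6$. Therefore
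$$e_j^{\theta\vartheta}\le C\big(|1-W_{l,j}|\,|m_{l,j}|+|\partial_jf(V_l)|^2+|\partial_jf(Y_l)|^2\big).$$
Since $\|m_l\|_1\le H$ and $\|\nabla f\|_2^2\le H$, the sum is at most $CH\bar\rho^{\,\vartheta p}$.

Denote these deterministic bounds by $g_l$. Their total is at most $CH$. Define
$$U_l^i=\Psi_{t-l}(V_l^i)+\sum_{l'=l}^{t-1}g_{l'}.$$
By (11), $\mathbb E[U^i_{l+1}\mid\mathcal G_l]\le U_l^i$ on $\Omega_l$. For $i\in I$, (6) and (4) give
$$\Psi_{t-n}(V_n^i)\le\bar\rho^{\,t-n}M(V_n^i)\le\bar\rho^{\,t}d(Ht)^C\le1 .$$
Hence $U_n^i\le\Lambda$ for a deterministic $\Lambda\le CH$.

**Step 4: landing near the best point on $S$.** Work on $\Omega_t$ and condition on $\mathcal F_t$. Let $x=P(m_t)$, and let $z$ minimize $\mathcal E$ among the points that agree with $x$ outside $S$. Lemma 3.4 gives $\|x\|_0\le6H$ and $\|z\|_1\le\mathcal E(x)\le H$.

Consider $i\in I$ with $U_t^i=\Psi_0(V_t^i)\le2\Lambda$, and drop the indices $i,t$. Then
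$$\sum_{j\notin S}\big(\mathbf 1_{\{V_j\ne0\}}+\log(1+|V_j|)\big)\le CH.\tag{12}$$
Let $J$ be the union of $S$ and the supports of $V$ and $x$, so that $|J|\le CH$. Put $h=\frac14\sqrt{\delta/|J|}$ and require:

- $|m_j+W_jD_j-z_j|\le h$ for $j\in S$;
- $|W_jD_j|\le h$ for $j\in J\setminus S$;
- $\sum_{j\notin J}(1-W_j)^2m_j^2\le2\,\mathbb E(1-W)^2\,r_t^2$.

These events are independent. The last has probability at least $1/2$, because $\sum_{j\notin J}m_j^2\le r_t^2$.

Each of the others asks $W_j$ to lie within $h/|D_j|$ of a point of $[-1,1]$. For $j\in S$ this uses (10) and $|z_j-m_j|\le2H$. Each therefore has probability at least $h/(C(1+|D_j|))$. By (10) and (12), all the events hold together with probability at least
$$q:=\exp\big(-Ck\sqrt t-CH\log(Ht/\delta)\big).$$

By Lemma 3.4(c), the last term of $Y$ in (2) has norm at most $\eta(\sqrt{|J|}+\sqrt s)\le\sqrt\delta/4$. On the events above, it follows that $\|Y-z\|_2\le\sqrt\delta/2+Cr_t$. Lemma 3.4(a) then gives

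$$E_{t+1}\le\mathcal E(P(Y))\le\mathcal E(z)+Cr_t^2+\delta.\tag{13}$$

**Step 5: at least one particle lands.** By Step 3 and conditional independence,
$$X_l=\mathbf 1_{\Omega_l}\prod_{i\in I}\Big(1-q+\frac{q\,U_l^i}{2\Lambda}\Big),\qquad n\le l\le t,$$
is a nonnegative supermartingale with $X_n\le(1-q/2)^{|I|}$.

On $\Omega_t$, the $i$-th factor of $X_t$ bounds the conditional probability that particle $i$ fails in Step 4. Indeed, it is always at least $1-q$, and it is at least one when $U_t^i>2\Lambda$. Thus the probability that the run is tame, (9) holds and (13) fails is at most $e^{-q\nu/2}$.

Every Chernoff bound above was applied to a sum with mean at least $\nu$. Summing over steps, sign vectors and sets $S$, the total failure probability is at most
$$(2d)^k(n+3)\,e^{-q\nu/8}\le e^{CHt-q\nu/8}.$$
By (4), $q\nu\ge(Ht/\delta)^{C_*-C}$. For large $C_*$, the total is at most $e^{-(Ht/\delta)^2}$. Finally, (13) for all $S$ is (5). ∎

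## Appendix C. Proof of Proposition 3.5

**(i)** Let $Y$ be the intermediate point of the best initial particle, and let $x=P(Y)$. Put $w_j=|\partial_jf(Y)|+\eta|\partial_jf(m_0)|$, so that $\|w\|_2\le1.1\sqrt s$. Lemma 3.4(c) gives $|x_j|\le(w_j-0.45)_+\le w_j^2/1.8$. Hence
$$E_1\le\mathcal E(x)\le s+\sqrt s\,\|x\|_2+\|x\|_1\le3s.$$

**(ii)** Put $\ell=\log d$. Constants may now depend on all fixed parameters.

We use concentration only for sums of at most $d$ conditionally independent sub-Gaussian terms with variance proxy $O(\ell)$. For large $d$, such a sum deviates from its mean by more than $d^{0.6}$ with probability at most $e^{-d^{0.1}}$. We need a bounded number of sums for each time and each ordered pair of particles, so we may assume that no such deviation occurs. We may also assume that all initial entries have modulus at most $C_0\sqrt\ell$. Set $t_0=\lceil2C_0\sqrt\ell\rceil$.

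**The path of the initial leader.** Let $i_0$ be the best initial particle. Define $x_0=m_0$ and
$$x_{t+1}=P\big(x_t+\zeta_t^{i_0}\odot(x_t-P(x_t))\big).$$
Particle $i_0$ follows this path as long as it is the best. For large $d$, every entry of a $\zeta$-term in (2) has modulus at most $\eta(1+\sqrt s)\le1/4$. If $u$ is the gradient used in the step, then
$$|x_{t+1,j}|\le(|x_{t,j}|+|u_j|-\tfrac34)_+\le(|x_{t,j}|-\tfrac12)_++u_j^2 .$$
By induction, $|x_{t,j}|\le(|x_{0,j}|-t/2)_++e_{t,j}$, where $e_{t,j}\ge0$ and $\sum_je_{t,j}\le st$.

Let $\xi,\xi'$ be independent copies of an initial entry, and put $h(t)=\mathbb E(|\xi|-t/2)_+$. For $t\le t_0$ we obtain

$$\|x_t\|_\infty\le C\sqrt\ell,\qquad\|x_t\|_1\le d\,h(t)+2d^{0.6},\qquad\mathcal E(x_{t_0})\le C\sqrt\ell.\tag{14}$$

It remains to show that $i_0$ stays the best until time $t_0$. Suppose it is the best up to time $t<t_0$, and let $V$ be another particle.

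**The other particle has many extra entries.** Let $\kappa=\sqrt{\sigma_0}$ in the Gaussian case and $\kappa=\sigma_0/2$ in the uniform case. Put $\kappa_0=\kappa$ and $\kappa_l=1$ for $l\ge1$. Define
$$A_l=\{j:|x_{l,j}|\le\tfrac12,\ |V_{l,j}-x_{l,j}|\ge\kappa_l\}.$$

If $l\le t$, $j\in A_l$ and $|W_{l,j}|\ge3/\kappa_l$, then $|Y_{l,j}|\ge9/4$. The gradients used by the two particles exceed $1/4$ in modulus on at most $32s$ coordinates in total. Outside those coordinates, such a $j$ has $|V_{l+1,j}|\ge1$ and $x_{l+1,j}=0$, so $j\in A_{l+1}$.

Set
$$p=\tfrac12\mathbb P(|W|\ge3),\qquad p_0=\tfrac14\,\mathbb P(|\xi|\le\tfrac12,\ |\xi'-\xi|\ge\kappa)\,\mathbb P(|W|\ge3/\kappa).$$
Since $p^{t_0}=d^{-o(1)}$, concentration and induction show that at least $p_0p^ld$ coordinates pass step $l$ in this way. In particular,

$$\|(V_{t+1})_{A_t}\|_1\ge p_0p^td.\tag{15}$$

We now show, in both cases of Theorem 3.2, that for large $d$,

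$$\|V_{t+1}\|_1-\|x_{t+1}\|_1\ge\tfrac13p_0p^td.\tag{16}$$

**Small $\sigma_0$.** For uniform entries with $\sigma_0\le1/2$, we have $h(t+1)=0$. For Gaussian entries with $\sigma_0\le1$, Gaussian tail bounds give
$$p_0\ge e^{-C(a,b)/\sigma_0},\qquad h(t+1)\le e^{-(t+1)^2/(8\sigma_0^2)}.$$
Hence $h(t+1)\le p_0p^t/2$ for all $t\ge0$ once $\sigma_0\le\sigma_*(a,b)$. Now (14) and (15) give (16).

**The case $\lambda_1\Delta t=1$.** Here $a=0$. The set $B=\{j:|x_{t,j}|>1/2\}$ is disjoint from $A_t$. Since $h(t)\le Cp^t$, (14) gives $|B|\le Cp^td$. With $\varphi(y)=(|y|-1)_+$,
$$\|x_{t+1}\|_1\le\sum_{j\in B}\varphi(x_{t,j})+C\eta|B|+\sqrt{sd},\qquad\|(V_{t+1})_B\|_1\ge\sum_{j\in B}\varphi(Y_{t,j})-\sqrt{sd}.$$

Given $\mathcal F_t$, the variables $Y_{t,j}-x_{t,j}$ are independent and symmetric. Let $\varphi'$ be a subgradient of $\varphi$, and let $Z_j$ be $\varphi'(x_{t,j})(Y_{t,j}-x_{t,j})$ truncated to $[-\|x_t\|_\infty,\|x_t\|_\infty]$. Convexity and nonnegativity of $\varphi$ give $\varphi(Y_{t,j})\ge\varphi(x_{t,j})+Z_j$.

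The $Z_j$ are centered and bounded by $C\sqrt\ell$, so $\sum_{j\in B}Z_j\ge-d^{0.6}$. Since $\eta\to0$, these bounds and (15) give (16).

**Conclusion.** The gap in (16) is $d^{1-o(1)}$. On the other hand, $f(V_{t+1})\ge0$ and $f(x_{t+1})\le s+\sqrt s\,\|x_{t+1}\|_2\le C\sqrt{d\ell}$. Thus $i_0$ remains the best at time $t+1$. By induction, $m_t=x_t$ for all $t\le t_0$, and (14) gives tameness. ∎

## Appendix D. Proof of Theorem 3.3

Parts (i) and (ii) use the hidden-well argument of information-based complexity [17]. The nested supports in (ii) are in the spirit of the staircase functions of [18]. Part (iii) counts selection sequences, as in [19].

Let $\phi(y)=(1-\|y\|_2^2)_+^2$. Its gradient is $8$-Lipschitz and has norm at most $2$, and $\phi$ is concave on $\{\|y\|_2^2\le1/3\}$. A *well* with center $w$, radius $\varrho$ and depth $B\le\varrho^2/8$ is the function $-B\phi((v-w)/\varrho)$. Its gradient is $1$-Lipschitz and has squared norm at most $B/2$. The same bounds, with the largest depth, hold for a sum of wells on disjoint open balls.

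Our losses are constant outside their wells. Run a given method with this constant as its oracle. If none of its $Q$ queries and its output lies in a well of $f$, then its run on $f$ is identical, and the output lies outside the wells.

**(i)** Put $n=\lfloor s/128\rfloor$. For $|S|=n$, let $f_S$ equal $128n$ plus a well with center $64\cdot\mathbf 1_S$, radius $32\sqrt n$ and depth $128n$. It satisfies Assumption 1. The objective is $64n$ at the center and at least $128n$ outside the well, so success requires an output in the well.

The fraction of $n$-sets that meet a given one in more than $n/2$ elements is at most $2^n(n/d)^{n/2}$. A greedy choice therefore gives at least $(d/4n)^{n/2}\ge(d/s)^{s/512}$ sets with pairwise intersections of size at most $n/2$. Their wells are disjoint, and $Q+1$ points meet at most $Q+1$ of them. Averaging over these sets proves (i).

**(ii)** The family is indexed by chains $S_1\subset\dots\subset S_R$ with $|S_i|=ik$. Let $h=h(k,R)$ be large, and put $B=h^2/(128R)$ and $w_i=h\mathbf 1_{S_i}$. Define
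$$f(v)=RB-\sum_{i=1}^R iB\,\phi\Big(\frac{v-w_i}{h/4}\Big).$$
Assumption 1 holds with $s=RB$. Outside the last well, $\mathcal E\ge B$, whereas $\underline{\mathcal E}\le Rkh$. For large $h$, success requires a point in the last well.

*(a)* Let $x$ be $(k,\varepsilon)$-stable. If $x$ lies in no well, approximate stationarity forces $x=0$. Moving to $w_1$ then gains $B-kh>\varepsilon$, a contradiction.

So $x$ lies in some well $i$. For $j\notin S_i$, $\partial_jf(x)$ is a nonnegative multiple of $x_j$, which forces $x_j=0$. Put $q=16\|x-w_i\|_2^2/h^2$. Resetting the coordinate that deviates most from $w_i$ lowers $q$ by at least $q/(Rk)$. This gains at least $B(q/(Rk))^2-h/4$. Stability therefore implies $q\le1/4$ for large $h$.

If $i<R$, adding $w_{i+1}-w_i$ changes $k$ coordinates and gains at least $B/2-kh>\varepsilon$. Hence $i=R$.

The minimizer $v^*$ is also stable. Thus $x$ and $v^*$ both lie in the part $q\le1/4$ of the last well, where $\mathcal E$ is convex. It follows that $\mathcal E(x)\le\underline{\mathcal E}+\varepsilon h$. Theorem 3.2 gives success when $\varepsilon\le1/(h+1)$.

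*(b)* The balls of radius $h/4$ around the points $h\mathbf 1_S$ are disjoint. A fixed point therefore lies in a well of the random loss with probability at most $1/\binom dk$. A union bound over the $Q+1$ points proves (b).

*(c)* Suppose a PG run enters a well $i<R$ before the last well. Take $j\in S_R\setminus S_{R-1}$. At that time $|x_j|<h/4$. Outside the last well, $\partial_jf(x)$ equals $x_j$ times a number in $[0,1/2]$, so a PG step cannot increase $|x_j|$. The run never enters the last well, which requires $x_j>3h/4$.

A successful run must therefore enter the last well first. Until then, its iterates are soft thresholdings of its initial point $x_0$. Consequently, $S_R$ must be the set of the $Rk$ largest entries of $x_0$ in modulus. This has probability at most $1/\binom d{Rk}$.

If $x_0\in[-\sigma_0,\sigma_0]^d$, the accumulated threshold on entry is below $\sigma_0-3h/4$. Hence $|x_{0,j}|<\sigma_0-h/2$ for all $j\notin S_R$. Under the uniform law this has probability $(1-h/(2\sigma_0))_+^{d-Rk}$. A union bound over the runs proves (c).

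**(iii)** Fix indices $i_0,\dots,i_T$, and consider the system in which $m_t=V_t^{i_t}$ regardless of objective values. Condition on all multipliers. Each $m_{T,j}$ is then an affine combination of $V_{0,j}^{i_0},\dots,V_{0,j}^{i_T}$. The entries of $m_T$ are thus independent centered Gaussians with variance at least $\sigma_0^2/(T+1)\ge\sigma_0^2/d$.

Each entry exceeds $\sigma_0/(2\sqrt d)$ in modulus with probability greater than $3/5$. By Hoeffding's inequality, $\|m_T\|_1\ge\sigma_0\sqrt d/4$ except with probability $e^{-d/50}$.

There are $N^{T+1}\le e^{d/100}$ index sequences, and the actual run follows one of them. In standard CBO the best particle does not move, so $\mathcal E(\widehat v)=\mathcal E(m_T)\ge\|m_T\|_1$. A union bound completes the proof. ∎

## References

[1] H. Zhang, Y. Ma, R. Kitichotkul, J. Rapp, and P. T. Boufounos. ProxiCBO: A provably convergent consensus-based method for composite optimization. arXiv:2604.09789, 2026.

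[2] R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.*, 27, 2017.

[3] J. A. Carrillo, S. Jin, L. Li, and Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.*, 27, 2021.

[4] K. Riedl. Leveraging memory effects and gradient information in consensus-based optimization: On global convergence in mean-field law. arXiv:2211.12184, 2022.

[5] L. Bungert, F. Hoffmann, D. Kim, and T. Roith. MirrorCBO: A consensus-based optimization method in the spirit of mirror descent. *Math. Models Methods Appl. Sci.*, 35, 2025.

[6] J. Byeon, S.-Y. Ha, and J.-H. Won. Discrete consensus-based optimization. arXiv:2403.03430, 2024.

[7] M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.*, 34, 2024.

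[8] S. Bonandin, K. Riedl, and S. Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654, 2025.

[9] S. Bonandin, K. Riedl, and S. Veneruso. Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205, 2026.

[10] C. Fiedler and T. Roith. Consensus-based optimization for linearly separable functions. arXiv:2609.01317, 2026.

[11] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 16, 2015.

[12] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.*, 23, 2013.

[13] H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. *Oper. Res.*, 68, 2020.

[14] P. T. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inform. Theory*, 58, 2012.

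[15] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

[16] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82, 1956.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. In *Conference on Learning Theory*, 2023.

[19] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *Parallel Problem Solving from Nature IX*, 2006.
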